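\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ASPEN: Optimal Objective-Gradient Complexity for Nonconvex--Concave Minimax Problems with Known Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
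\maketitle

\begin{abstract}
We determine how many objective gradients are needed to find an $\eps$-KKT point of a nonconvex--concave minimax problem with coupled constraints, when the constraints are known and work on them is not counted. Let the objective be $L$-smooth on the whole space and $\sigma$-strongly concave in the inner variable, with $\sigma\ge0$. Let $D$ bound the inner diameter, let $\Delta\ge LD^2$ bound the initial gap, and put $\kappa=\min\{L/\sigma,LD/\eps\}\ge1$. An averaged-slope method, ASPEN, uses $\cO(\kappa L\Delta\eps^{-2})$ gradients for all continuously differentiable constraints that are convex in the inner variable and keep the inner problem feasible. It needs no constraint qualification, and no constant of the constraints enters the bound. Under an error bound, with coupling strength $H$, acceleration gives $\cO(\sqrt{\kappa\min\{\kappa,H/L\}}\,L\Delta\eps^{-2})$. When $\kappa$ and $H/L$ exceed an absolute constant, we prove matching lower bounds for all randomized algorithms, using only linear constraints. In particular, the complexity of the concave case, taken uniformly over the constraints, is $\Theta(\eps^{-3})$, against $\Theta(\eps^{-5/2})$ without coupling.
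\end{abstract}

\section{Introduction}

We study the minimax problem
\begin{equation}\label{P}
\min_{x\in\X}\ \max_{\substack{y\in\Y\\ c(x,y)\le0}} f(x,y).\tag{P}
\end{equation}
The sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are compact and convex, $f$ is smooth and concave in $y$, and each component of $c=(c_1,\dots,c_p)$ is convex in $y$. No convexity in $x$ is assumed. Let $L$ be the smoothness constant of $f$ and $\sigma\ge0$ its modulus of concavity. Let $D$ bound the diameter of $\Y$ and $\Delta$ the initial optimality gap. At accuracy $\eps$, the effective condition number is
\[
\kappa:=\min\{L/\sigma,\ LD/\eps\}.
\]

The uncoupled problem $\min_{\X}\max_{\Y}f$ is now well understood. For small $\eps$, an $\eps$-game-stationary point costs $\Theta(\sqrt\kappa\,L\Delta\eps^{-2})$ gradients. Pan, Zheng and Li \cite{PZL} proved this for $\sigma=0$ and deterministic methods. Zhang, Xu and So \cite{ZXS} proved it for $\sigma\ge0$ and projected zero-respecting methods. In that theory the feasible sets are known, computations with them are free, and their shape has no effect on the bound.

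Coupled constraints model, for example, attacks on resource allocation and network flows \cite{THZ}. Methods for linear constraints appear in \cite{THZ,DWZ,ZXD}, and methods for nonlinear ones in \cite{HTWX,CZZZ}. Lu and Mei \cite{LM1,LM2} found $\eps$-KKT points of \eqref{P} with $\cO(\eps^{-4}\log(1/\eps))$ first-order evaluations, and with $\cO(\eps^{-7/2}\log(1/\eps))$ when $\sigma>0$. The ALDER method of Zhang, Zhang, Xu and Dai \cite{ALDER}, which is our starting point, removes both logarithms. These bounds assume a constraint qualification and grow with its constants. Under such a qualification one may also truncate the multipliers (Lemma~\ref{lem:trunc}) and apply \cite{PZL,ZXS} to the Lagrangian. This recovers the uncoupled exponents, but again with constants that depend on $c$.

Often the constraints are explicit budgets or capacities, and only $f$ is expensive. It is then natural to treat $c$ as one treats $\X$ and $\Y$. Can the number of gradients of $f$ be bounded independently of $c$? If so, does coupling cost anything? We answer both questions affirmatively and determine the cost up to an absolute constant; see Table~\ref{tab}.

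\begin{table}[!ht]
\centering\small
\caption{Evaluations needed for an $\eps$-KKT point of \eqref{P}. The first two rows hide constants that depend on $f$ and $c$. The others hide only absolute constants, and assume that $f$ is given on the whole space and $\Delta\ge LD^2$. Their NC--SC entries are stated for $\sigma\ge\eps/D$.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\hline
Method & Qualification & Counts & NC--SC & NC--C\\
\hline
FAL \cite{LM1,LM2} & Slater & $f,c$ & $\eps^{-7/2}\log(1/\eps)$ & $\eps^{-4}\log(1/\eps)$\\
ALDER \cite{ALDER} & Extended MFCQ & $f,c$ & $\eps^{-7/2}$ & $\eps^{-4}$\\
\hline
ASPEN & None & $f$ & $(L^2/\sigma)\Delta\eps^{-2}$ & $L^2D\Delta\eps^{-3}$\\
Accelerated ASPEN & Error bound & $f$ & $L\sqrt{H/\sigma}\,\Delta\eps^{-2}$ & $L\sqrt{HD}\,\Delta\eps^{-5/2}$\\
Lower bound & Linear $c$, Slater & $f$ & \multicolumn{2}{l}{the smaller of the two rows above}\\
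\hline
\end{tabular}
\end{table}

\textbf{Contributions.} We assume that $f$ is smooth and concave in $y$ on the whole space, that the inner problem is feasible for every $x\in\X$, and that $\Delta\ge LD^2$ and $\eps\le LD$.
\begin{itemize}
\item ASPEN finds an $\eps$-KKT point with $\cO(\kappa L\Delta\eps^{-2})$ gradients of $f$ (Theorem~\ref{thm:free}). The constraints need only be continuously differentiable and convex in $y$. Exact multipliers may fail to exist, and the value function may be discontinuous.
\item Under an error bound we define a coupling strength $H\ge L$, which is essentially a multiplier bound times the sensitivity of $c$ to $x$. The number of gradients then drops to the order of
\begin{equation}\label{eq:main}
\frac{L\Delta}{\eps^2}\sqrt{\kappa\,\min\{\kappa,\ H/L\}}
\end{equation}
(Theorem~\ref{thm:acc}). The constraint assumptions of \cite{ALDER} make $H$ finite.
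\item If $\kappa$ and $H/L$ exceed an absolute constant, no randomized algorithm improves on \eqref{eq:main}, even for linear constraints that satisfy Slater's condition (Theorem~\ref{thm:lower}). Thus the benefit of acceleration shrinks as the coupling grows and disappears at $H\asymp\kappa L$. Stronger coupling causes no further loss.
\end{itemize}
Our methods solve subproblems that involve $c$ but require no further access to $f$. We do not bound the work spent on them, and the lower bound holds even though this work is free. The exponent $3$ is a worst case over all constraints, and the hard constraints depend on $\eps$. For fixed $H<\infty$ and $\sigma=0$, \eqref{eq:main} is eventually of order $\eps^{-5/2}$.

\textbf{Organization.} Section~\ref{sec:method} describes the two methods and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

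\textbf{Notation.} Norms are Euclidean or spectral, $N_{\mathcal C}$ is the normal cone of a convex set $\mathcal C$, and $[\cdot]_+$ is the positive part. The partial Jacobians of $c$ are $J_xc$ and $J_yc$. We write
\[
\Y(x):=\{y\in\Y:c(x,y)\le0\},\qquad \Phi(x):=\max_{y\in\Y(x)}f(x,y),\qquad \Phi_*:=\inf_{\X}\Phi .
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz. From now on, $C$ and the constants in $\cO(\cdot)$ are absolute.

\section{An Averaged-Slope Proximal Extrapolation Method}\label{sec:method}

We use units in which $L=D=1$, as justified after Definition~\ref{def:kkt}, and translate so that $0\in\Y$. As in \cite{THZ,LM1}, the multiplier joins the minimizing block $w=(x,\lambda)$. Given a scale $\Lambda\ge1$, set $\mu:=\sigma+\eps/2$ and
\[
F(x,y):=f(x,y)+\frac\sigma2\|y\|^2,\qquad
g(w,y):=-\Lambda\ip{\lambda}{c(x,y)}-\frac\mu2\|y\|^2,\qquad \cL:=F+g .
\]
The unknown part $F$ is $2$-smooth and concave in $y$. The known part $g$ is $\mu$-strongly concave in $y$. Their sum is the Lagrangian with multiplier $\Lambda\lambda$, minus $\eps\|y\|^2/4$.

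Existing methods track the inner maximizer, whose motion is governed by the constraints. ASPEN instead maintains an upper model of the objective. We call an affine function $\ell$ a \emph{majorant at $\bar x$} if $\ell\ge F(\bar x,\cdot)$ on $\R^m$. This property does not involve $c$. To carry a majorant from $\bar x$ to another point, we fix $\eta\in(0,1]$, put $r:=2/\eta$, and use the surrogate
\begin{equation}\label{eq:P}
P(x,y):=(1-\eta)\ell(y)+\eta F\Bigl(\bar x+\frac{x-\bar x}{\eta},\,y\Bigr).
\end{equation}
The weight $\eta$ reduces the curvature in $y$ by the factor $\eta$. The extrapolation preserves the first-order dependence on $x$, at the price of curvature $r$ in $x$. There are two useful choices of $\eta$.
\begin{itemize}
\item If $\eta\asymp\mu$, one linearization of $P$ in $y$ is accurate enough, and no convexity in $w$ is needed. This gives Algorithm~\ref{alg:1}.
\item If $g$ has curvature $\cO(H)$ in $w$, then $\eta\asymp1/H$ adds no more curvature than is already present. Each proximal subproblem then has condition number $\cO(\kappa/H)$. This gives Algorithm~\ref{alg:2}.
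\end{itemize}
Only the slope $\theta$ of $\ell$ has to be stored. The residuals and the constants $E,G_y,H$ used below are defined in Section~\ref{sec:analysis}.

Averaging linearizations is the dual form of the conditional gradient method \cite{Bach}, and counting oracles separately follows gradient sliding \cite{Lan}. The inner loop of Algorithm~\ref{alg:2} is an estimate-sequence method \cite{Nes} with relative errors, as in \cite{MS}. Logarithms are avoided by passing its state from one subproblem to the next, as in \cite{PZL}. The ingredient added here is the transport of majorants by \eqref{eq:P}.

\begin{algorithm}[!ht]
\caption{ASPEN}\label{alg:1}
\begin{algorithmic}
\State \textbf{Initialization:} Set $\Lambda=1$, $\eta=\mu/32$ and $\theta_0=\nabla_yF(x_0,0)$. Choose $\lambda_0\ge0$ that minimizes $\max_{y\in\Y}\{\ip{\theta_0}{y}+g((x_0,\lambda),y)\}$ up to an additive error $1$.
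\For{$t=0,1,\dots$}
\State \textit{Model:} Let $y_t$ maximize $\ip{\theta_t}{y}+g(w_t,y)$ over $\Y$, and define
\[
M_t(w):=\max_{y\in\Y}\Bigl\{\ip{\theta_t}{y}+g(w,y)+\frac\mu4\|y-y_t\|^2\Bigr\}+\ip{\nabla_xF(x_t,y_t)}{x-x_t}+8r\|x-x_t\|^2 .
\]
\State \textit{Constraint step:} Find $w_{t+1}\in\X\times\R^p_+$, with maximizer $y_t^+$ in $M_t(w_{t+1})$, such that
\begin{equation}\label{eq:step}
\begin{gathered}
M_t(w_{t+1})\le M_t(w_t),\qquad \dist\bigl(0,\nabla_xM_t(w_{t+1})+N_\X(x_{t+1})\bigr)\le\eps/2,\\
\cR_c\le\eps\ \text{ and }\ \cR_{\rm comp}\le\eps\ \text{ at }(x_{t+1},y_t^+,\lambda_{t+1}).
\end{gathered}
\end{equation}
\State \textit{Test:} Return $(x_{t+1},y_t^+,\lambda_{t+1})$ if it is an $\eps$-KKT point.
\State \textit{Slope update:} $\theta_{t+1}=(1-\eta)\theta_t+\eta\nabla_yF\bigl(x_t+(x_{t+1}-x_t)/\eta,\ y_t\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
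\caption{Accelerated ASPEN, for $1\le H\le\kappa$}\label{alg:2}
\begin{algorithmic}
\State \textbf{Parameters:} $\Lambda=2(1+E(G_y+1))$, $\eta=1/(2H)$, $\nu=32\eta$, $\alpha=\frac12\sqrt{\mu/\nu}$, $K=\lceil5/\alpha\rceil$, and $\W=\X\times\{\lambda\ge0:\|\lambda\|\le1\}$.
\State \textbf{Initialization:} Set $\theta=\nabla_yF(x_0,0)$. Let $(\bar\lambda,v)$ be a saddle point of $\ip{\theta}{y}+g((x_0,\lambda),y)$ over $\lambda\ge0$, $\|\lambda\|\le1$, $y\in\Y$, and set $\bar w=(x_0,\bar\lambda)$. Let $\bar y$ be the $y$-part of the saddle point of $\ip{\nabla F(x_0,0)}{(x,y)}+g(w,y)+r\|w-\bar w\|^2$ on $\W\times\Y$.
\Loop\ (one epoch)
\State Define $\nabla P$ by \eqref{eq:P} from $\bar x$ and $\theta$. Set $w_0=z_0=\bar w$, $y_0=\bar y$, $v_0=v$, $\theta_0=\theta$.
\For{$k=0,\dots,K-1$}
\State $\tilde y_k=(y_k+\alpha v_k)/(1+\alpha)$.
\State Let $(w_{k+1},y_{k+1})$ be the saddle point on $\W\times\Y$ of
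\[
\ip{\nabla P(x_k,\tilde y_k)}{(x,y)}+g(w,y)+8r\|w-\bar w\|^2-\frac\nu2\|y-\tilde y_k\|^2 .
\]
\State $(e^x_{k+1},e^y_{k+1})=\nabla P(x_{k+1},y_{k+1})-\nabla P(x_k,\tilde y_k)$, \quad $b_{k+1}=\nu(y_{k+1}-\tilde y_k)+e^y_{k+1}$.
\State $(v_{k+1},z_{k+1},\theta_{k+1})=(1-\alpha)(v_k,z_k,\theta_k)+\alpha\bigl(y_{k+1}+b_{k+1}/\mu,\ w_{k+1},\ \nabla_yP(x_{k+1},y_{k+1})\bigr)$.
\EndFor
\State Return $(x_K,y_K,\Lambda\lambda_K)$ if it is an $\eps$-KKT point.
\State $(\bar w,\theta,v,\bar y)\gets(z_K,\theta_K,v_K,y_K)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

An algorithm knows $\X,\Y,c,x_0$ and the constants below. It accesses $f$ only through \emph{objective evaluations}, each of which returns $f$ and $\nabla f$ at one point of $\R^n\times\R^m$.

\begin{assumption}\label{ass:1}
The following conditions hold, and $0<\eps\le LD$.
\begin{enumerate}[label=(A\arabic*)]
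\item $\X$ and $\Y$ are nonempty, compact and convex, and $\Y$ has diameter at most $D$.
\item $f$ is $L$-smooth on $\R^n\times\R^m$, and $f(x,\cdot)+\frac\sigma2\|\cdot\|^2$ is concave for all $x\in\R^n$, where $0\le\sigma\le L$.
\item $c$ is continuously differentiable near $\X\times\Y$. For every $x\in\X$, each $c_i(x,\cdot)$ is convex on $\Y$ and $\Y(x)\ne\emptyset$.
\item $x_0\in\X$ and $\Delta\ge\max\{\Phi(x_0)-\Phi_*,\ LD^2\}$.
\end{enumerate}
\end{assumption}

The accelerated method also needs the next assumption.

\begin{assumption}[Coupling strength at most $H$]\label{ass:2}
There are constants $E,G_y,J$ such that, for all $x,x'\in\X$ and $y\in\Y$,
\begin{gather*}
\dist(y,\Y(x))\le E\|[c(x,y)]_+\|,\qquad \|\nabla_yf(x,y)\|\le G_y,\\
\|J_xc(x,y)\|\le J,\qquad \|J_xc(x,y)-J_xc(x',y)\|\le (J/D)\|x-x'\|,
\end{gather*}
and $H\ge\max\{L,\ J(1+E(G_y+LD)/D)\}$.
\end{assumption}

The extended MFCQ of \cite{ALDER} implies this error bound. It provides, at each infeasible $y$, a tangent direction of norm at most $Z$ along which all violated constraints decrease at rate at least $\delta$. For $E>Z/\delta$, a minimizer of $E\|[c(x,\cdot)]_+\|+\|\cdot-y\|$ over $\Y$ must therefore be feasible, and the error bound follows.

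\begin{definition}[$\eps$-KKT]\label{def:kkt}
A triple $(x,y,\lambda)\in\X\times\Y\times\R^p_+$ is an $\eps$-KKT point if
\begin{align*}
\cR_x&:=\dist\bigl(0,\nabla_xf-J_xc^\top\lambda+N_\X(x)\bigr)\le\eps, & \cR_c&:=\|[c]_+\|\le\eps,\\
\cR_y&:=\dist\bigl(0,-\nabla_yf+J_yc^\top\lambda+N_\Y(y)\bigr)\le\eps, & \cR_{\rm comp}&:=\textstyle\sum_i|\lambda_ic_i|\le\eps D,
\end{align*}
where all functions are evaluated at $(x,y)$.
\end{definition}

For $D=1$ this is the criterion of \cite{ALDER}. The factor $D$ makes it independent of units. Indeed, replace $f$ by $f(Dx,Dy)/(LD^2)$, $c$ by $c(Dx,Dy)/(LD)$, $\lambda$ by $\lambda/D$ and $\eps$ by $\eps/(LD)$. This preserves the criterion and the quantities $\kappa$, $H/L$ and $L\Delta/\eps^2$. All proofs therefore take $L=D=1$, so that
\[
\eps\le1,\qquad\Delta\ge1,\qquad \frac1{2\kappa}\le\mu\le\frac3{2\kappa}.
\]
The regularization in $\cL$ changes the $y$-gradient by at most $\eps/2$ on $\Y$.

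\subsection{Auxiliary Results and KKT Guarantees}

Assumption~\ref{ass:1} is in force throughout. The first lemma collects the properties of majorants.

\begin{lemma}\label{lem:maj}
Let $\ell$ be a majorant at $\bar x$ with slope $\theta$, and let $s(y):=\ell(y)-F(\bar x,y)$. For all $x$ and $y$,
\begin{gather}
\|\nabla_yF(\bar x,y)-\theta\|\le2\sqrt{s(y)},\label{eq:slope}\\
|P(x,y)-F(x,y)-(1-\eta)s(y)|\le r\|x-\bar x\|^2.\label{eq:transport}
\end{gather}
Moreover, every $w\in\X\times\R^p_+$ satisfies
\begin{equation}\label{eq:floor}
\max_{y\in\Y}\cL(w,y)\ge\Phi_*-1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $s$ is nonnegative and $2$-smooth on $\R^m$. Hence $0\le s(y-\nabla s(y)/2)\le s(y)-\|\nabla s(y)\|^2/4$, which is \eqref{eq:slope}. With $\hat x=\bar x+(x-\bar x)/\eta$, the expression in \eqref{eq:transport} equals $\eta F(\hat x,y)+(1-\eta)F(\bar x,y)-F(x,y)$. In its Taylor expansion at $\bar x$, the constant and linear terms cancel. The two remainders are at most $\|x-\bar x\|^2/\eta$ and $\|x-\bar x\|^2$ in absolute value. For \eqref{eq:floor}, note that $\cL\ge f-\eps/4$ when $y\in\Y(x)$.
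\end{proof}

The constraint step asks only for descent and approximate stationarity of a known function. A weighted perturbation of Ekeland type shows that it is always possible.

\begin{lemma}\label{lem:exist}
A point $w_{t+1}$ satisfying \eqref{eq:step} exists.
\end{lemma}

\begin{proof}
On $\X\times\R^p_+$ the maximizer $y^+$ in $M_t$ is unique. By Danskin's theorem, $M_t$ is differentiable there and $\nabla_\lambda M_t=-c(x,y^+)$. It is bounded below because $\Y(x)\neq\emptyset$. Put $\tau:=\eps/(1+\|\lambda_t\|)$. The coercive function $M_t(w)+\tau\log(1+\|\lambda-\lambda_t\|)$ has a minimizer $w=(x,\lambda)$, and this point satisfies the first line of \eqref{eq:step}.

By concavity of the logarithm, $\lambda$ also minimizes $M_t(x,\cdot)+\tau'\|\cdot-\lambda_t\|$ over $\R^p_+$, where $\tau':=\tau/(1+\|\lambda-\lambda_t\|)$. Thus $c(x,y^+)=e+\xi$ with $\|e\|\le\tau'$, $\xi\le0$ and $\xi_i\lambda_i=0$. It follows that $\cR_c\le\tau'\le\eps$ and $\cR_{\rm comp}\le\tau'\|\lambda\|\le\tau(1+\|\lambda_t\|)=\eps$.
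\end{proof}

The remaining lemmas concern Algorithm~\ref{alg:2}, so we also impose Assumption~\ref{ass:2} and $1\le H\le\kappa$. Then $r=4H$, $\mu\le\nu\le4r$ and $\alpha\le1/2$. The function $g(\cdot,y)$ is $r$-smooth on $\W$, because its gradient is $\sqrt3\Lambda J$-Lipschitz and $\Lambda J\le2H$. In particular, all saddle problems in the algorithm are convex--concave. We first show that truncating the multiplier is harmless.

\begin{lemma}\label{lem:trunc}
Let $(w,y)\in\W\times\Y$. If $\dist(0,\nabla_w\cL+N_\W(w))$ and $\dist(0,-\nabla_y\cL+N_\Y(y))$ are at most $\eps/4$, then $(x,y,\Lambda\lambda)$ is an $\eps$-KKT point.
\end{lemma}

\begin{proof}
Clearly $\cR_x,\cR_y\le\eps$. The $\lambda$-block gives $\Lambda c(x,y)=\beta\lambda+\xi+e$. Here $\|e\|\le\eps/4$, $\xi\le0$, $\xi_i\lambda_i=0$, and $\beta\ge0$ vanishes unless $\|\lambda\|=1$. Hence both $\Lambda\cR_c$ and $\cR_{\rm comp}$ are at most $\beta+\eps/4$. Suppose that $\beta>0$, and let $y'$ be the projection of $y$ onto $\Y(x)$. Convexity of the constraints, $\cR_y\le1$ and the error bound give
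\[
\beta-\frac\eps4\le\Lambda\ip{\lambda}{c(x,y)}\le\ip{\Lambda J_yc^\top\lambda}{y-y'}\le(G_y+1)E\,\cR_c\le\frac12\Bigl(\beta+\frac\eps4\Bigr).
\]
So $\beta\le3\eps/4$, which proves the claim.
\end{proof}

We say that $(\ell,U)$ \emph{certifies} a state $(\bar w,\theta,v,\bar y)$ if $\ell$ is a majorant at $\bar x$ with slope $\theta$ and
\begin{equation}\label{eq:cert}
\ell(y)+g(\bar w,y)\le U-\frac\mu2\|y-v\|^2\qquad(y\in\Y).
\end{equation}
Then $U\ge\Phi_*-1$ by \eqref{eq:floor}. For a certified state define
\[
\Psi(w,y):=P(x,y)+g(w,y)+8r\|w-\bar w\|^2,\qquad \Gamma:=U-\min_{w\in\W}\Psi(w,\bar y).
\]
On $\W\times\Y$, the function $\Psi$ is $14r$-strongly convex in $w$ and $\mu$-strongly concave in $y$. By \eqref{eq:transport} and \eqref{eq:cert},
\begin{gather}
7r\|w-\bar w\|^2\le\Psi(w,y)-\cL(w,y)-(1-\eta)s(y)\le9r\|w-\bar w\|^2,\label{eq:sandwich}\\
\Psi(\bar w,y)\le U-\frac\mu2\|y-v\|^2-\eta s(y).\label{eq:center}
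\end{gather}
In particular, $\Gamma\ge0$. The next lemma shows that one epoch reduces this gap by a fixed factor.

\begin{lemma}\label{lem:inner}
Run an epoch from a certified state, and write $\bar w^+=(\bar x^+,\bar\lambda^+):=z_K$. There are numbers $\underline V\le\overline V$ and an affine function $\ell^+$ with slope $\theta_K$ such that
\begin{align}
\Psi(w,y_K)&\ge\underline V+4r\|w-w_K\|^2 &&(w\in\W),\label{eq:a}\\
\ell^+(y)&\ge F(\bar x^+,y)+(1-\eta)s(y) &&(y\in\R^m),\label{eq:b}\\
\ell^+(y)+g(\bar w^+,y)&\le\overline V-4r\|\bar w^+-\bar w\|^2-\frac\mu2\|y-v_K\|^2 &&(y\in\Y),\label{eq:c}
\end{align}
and
\begin{equation}\label{eq:d}
\overline V-\underline V+\frac{\|b_K\|^2}{4\nu}+\frac{\|e_K^x\|^2}{r}\le\frac\Gamma{38}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Psi_k:=\Psi(w_k,y_k)$. For $k\ge1$, optimality in the saddle step gives
\begin{equation}\label{eq:incl}
(e^x_k,0)\in\nabla_w\Psi(w_k,y_k)+N_\W(w_k),\qquad b_k\in\nabla_y\Psi(w_k,y_k)-N_\Y(y_k).
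\end{equation}

\emph{Lower values.} Put $\underline V_0:=U-3\Gamma$ and $\underline V_k:=\Psi_k-\|e^x_k\|^2/(8r)$ for $k\ge1$. We claim that
\begin{equation}\label{eq:low}
\Psi(w,y_k)\ge\underline V_k+4r\|w-w_k\|^2\qquad(w\in\W).
\end{equation}
For $k\ge1$ this follows from \eqref{eq:incl}, strong convexity and Young's inequality. For $k=0$, let $w^*$ minimize $\Psi(\cdot,\bar y)$. Then $\Psi(w,\bar y)\ge U-\Gamma+7r\|w-w^*\|^2$, and \eqref{eq:center} gives $7r\|\bar w-w^*\|^2\le\Gamma$. Now use $4\|w-\bar w\|^2\le6\|w-w^*\|^2+12\|\bar w-w^*\|^2$.

\emph{Upper models.} Put $q_0(y):=U-\frac\mu2\|y-v\|^2$ and $q_k:=(1-\alpha)q_{k-1}+\alpha\hat q_k$, where
\[
\hat q_k(y):=\Psi_k+\ip{b_k}{y-y_k}-\frac\mu2\|y-y_k\|^2 .
\]
Then $q_k(y)=\overline V_k-\frac\mu2\|y-v_k\|^2$ with $\overline V_k:=\max_{\R^m}q_k$. On $\Y$ we have $q_0\ge\Psi(\bar w,\cdot)$ and $\hat q_j\ge\Psi(w_j,\cdot)$. So \eqref{eq:low} gives $\overline V_k\ge q_k(y_k)\ge\underline V_k$.

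\emph{Contraction.} Fix $k$, omit the subscript $k+1$ from $b,e^x,e^y$, and put $d:=y_{k+1}-\tilde y_k$. Completing the square in $q_{k+1}$ and applying \eqref{eq:low} at $w_{k+1}$ give
\begin{align*}
\overline V_{k+1}&\le(1-\alpha)\overline V_k+\alpha\Psi_{k+1}+\frac{\alpha^2}{2\mu}\|b\|^2+\alpha(1-\alpha)\ip{b}{v_k-y_{k+1}},\\
\underline V_k&\le\Psi_{k+1}+\ip{b}{y_k-y_{k+1}}-4r\|w_{k+1}-w_k\|^2 .
\end{align*}
Add $1-\alpha$ times the second inequality to the first. Use $\alpha^2/\mu=1/(4\nu)$, $\alpha\le1/2$ and the identities
\[
y_k+\alpha v_k-(1+\alpha)y_{k+1}=-(1+\alpha)d,\qquad 2\nu\ip{b}{d}=\|b\|^2+\nu^2\|d\|^2-\|e^y\|^2 .
\]
With $\mathcal E:=\|e^x\|^2/(16r)+\|e^y\|^2/\nu$, the result is
\[
\overline V_{k+1}-\underline V_{k+1}\le(1-\alpha)(\overline V_k-\underline V_k)-\frac{\|b\|^2}{4\nu}-2r\|w_{k+1}-w_k\|^2-\frac\nu8\|d\|^2+2\mathcal E .
\]
Since $F$ is $2$-smooth, $\|e^x\|^2+\|e^y\|^2/\eta^2\le4(\|x_{k+1}-x_k\|^2/\eta^2+\|d\|^2)$. Equivalently, $32\mathcal E\le2r\|x_{k+1}-x_k\|^2+\frac\nu8\|d\|^2$. Hence
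\[
\overline V_{k+1}-\underline V_{k+1}+\frac{\|b\|^2}{4\nu}+\frac{\|e^x\|^2}{r}\le(1-\alpha)(\overline V_k-\underline V_k).
\]
The initial gap is $3\Gamma$, and $3(1-\alpha)^K\le3e^{-5}\le1/38$. This proves \eqref{eq:a} and \eqref{eq:d} with $\underline V=\underline V_K$ and $\overline V=\overline V_K$.

\emph{The new majorant.} Consider the triples $(w,\ell',q)$, with $w\in\W$ and $\ell'$ affine, that satisfy
\[
F(x,\cdot)+(1-\eta)s+r\|w-\bar w\|^2\le\ell'\ \text{ on }\R^m,\qquad \ell'+g(w,\cdot)+6r\|w-\bar w\|^2\le q\ \text{ on }\Y .
\]
They form a convex set, because both left sides are convex in $(w,\ell')$. The set contains $(\bar w,\ell,q_0)$. Let $\hat\ell_k$ be the tangent of $P(x_k,\cdot)$ at $y_k$ plus $2r\|w_k-\bar w\|^2$. By concavity, \eqref{eq:transport} and \eqref{eq:incl}, the set also contains $(w_k,\hat\ell_k,\hat q_k)$. Averaging with the weights of the algorithm yields a member $(z_K,\ell^+,q_K)$ in which $\ell^+$ has slope $\theta_K$. This gives \eqref{eq:b} and \eqref{eq:c}.
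\end{proof}

Moving the center increases the gap again. The decrease of $U$ pays for this.

\begin{lemma}\label{lem:outer}
In the setting of Lemma~\ref{lem:inner}, put
\[
U^+:=\overline V-4r\|\bar w^+-\bar w\|^2,\qquad A:=\eta s(y_K)+4r\|w_K-\bar w\|^2+4r\|\bar w^+-\bar w\|^2 .
\]
Then $(\ell^+,U^+)$ certifies the next state, whose gap $\Gamma^+$ satisfies
\begin{equation}\label{eq:descent}
U^++\frac{\Gamma^+}{18}\le U+\frac\Gamma{18}-\frac{A+\Gamma}{36}.
\end{equation}
If $r(A+\Gamma)\le(\eps/40)^2$, the epoch returns an $\eps$-KKT point.
\end{lemma}

\begin{proof}
Certification follows from \eqref{eq:b} and \eqref{eq:c}. Taking $w=\bar w$ in \eqref{eq:a} and using \eqref{eq:center} and \eqref{eq:d}, we obtain $U^+\le U-A+\Gamma/38$.

Let $\Psi^+$ and $s^+$ belong to the next state. By \eqref{eq:b}, $s^+\ge(1-\eta)s$. Applying \eqref{eq:sandwich} to both states and then \eqref{eq:a} gives
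\[
\Psi^+(w,y_K)\ge\underline V-\eta s(y_K)+r\bigl(4\|w-w_K\|^2+7\|w-\bar w^+\|^2-9\|w-\bar w\|^2\bigr).
\]
Minimizing over $w$ shows that the bracket is at least
\[
-\tfrac12\|4(w_K-\bar w)+7(\bar w^+-\bar w)\|^2\ge-33\bigl(\|w_K-\bar w\|^2+\|\bar w^+-\bar w\|^2\bigr).
\]
Hence $\Psi^+(\cdot,y_K)\ge\underline V-9A$ and $\Gamma^+\le\Gamma/38+9A$. Together with the bound on $U^+$, this proves \eqref{eq:descent}.

Let $B:=\sqrt{r(A+\Gamma)}$. Then $r\|w_K-\bar w\|\le B/2$ and $s(y_K)\le B^2/2$. By \eqref{eq:d}, $\|e^x_K\|\le B$ and $\|b_K\|\le B$. At $(w_K,y_K)$, smoothness and \eqref{eq:slope} give
\[
\|\nabla_w\cL-\nabla_w\Psi\|\le17r\|w_K-\bar w\|,\qquad \|\nabla_y\cL-\nabla_y\Psi\|\le2\sqrt{s(y_K)}+4\|x_K-\bar x\| .
\]
By \eqref{eq:incl}, both distances in Lemma~\ref{lem:trunc} are at most $10B$. The last claim follows.
\end{proof}

\subsection{Nonconvex--(Strongly) Concave Complexity}

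\begin{theorem}[A bound independent of the constraints]\label{thm:free}
Under Assumption~\ref{ass:1}, Algorithm~\ref{alg:1} returns an $\eps$-KKT point after $\cO(\kappa L\Delta\eps^{-2})$ objective evaluations.
\end{theorem}

\begin{proof}
Write $d_t:=x_{t+1}-x_t$. Let $\ell_0$ be the tangent of $F(x_0,\cdot)$ at $0$. Given a majorant $\ell_t$ at $x_t$, form $P$ from $(\ell_t,x_t)$, and let $\ell_{t+1}$ be the tangent of $P(x_{t+1},\cdot)$ at $y_t$ plus $r\|d_t\|^2$. By concavity and \eqref{eq:transport}, $\ell_{t+1}$ is a majorant at $x_{t+1}$. Its slope is $\theta_{t+1}$. Put
\[
U_t:=\max_{y\in\Y}\{\ell_t(y)+g(w_t,y)\},\qquad s_t:=\ell_t(y_t)-F(x_t,y_t).
\]
Strong concavity gives $U_t=M_t(w_t)+\ell_t(0)$, and \eqref{eq:floor} gives $U_t\ge\Phi_*-1$. Since $\ell_0\le F(x_0,\cdot)+1$ on $\Y$, the minimax theorem and the choice of $\lambda_0$ give $U_0\le\Phi(x_0)+2$.

Let $\hat\theta:=\nabla_yF(x_t+d_t/\eta,y_t)$. By \eqref{eq:slope}, $\|\hat\theta-\theta_t\|\le r\|d_t\|+2\sqrt{s_t}$. As $\eta=\mu/32$, Young's inequality yields
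\[
\eta\ip{\hat\theta-\theta_t}{y-y_t}\le\frac\mu8\|y-y_t\|^2+\frac r4\|d_t\|^2+\frac\eta2s_t .
\]
Combining this with the Taylor bound for $F(x_t+d_t/\eta,y_t)$, we get
\begin{equation}\label{eq:ell}
\ell_{t+1}(y)\le\ell_t(y)+\ip{\nabla_xF(x_t,y_t)}{d_t}+4r\|d_t\|^2+\frac\mu8\|y-y_t\|^2-\frac\eta2s_t .
\end{equation}
The function maximized in $M_t(w_{t+1})$ is $\mu/2$-strongly concave, with maximizer $y_t^+$. Also,
$\frac\mu4\|y-y_t^+\|^2+\frac\mu8\|y-y_t\|^2\ge\frac\mu{16}\|y_t^+-y_t\|^2$.
Adding $g(w_{t+1},y)$ to \eqref{eq:ell} and maximizing over $\Y$ therefore gives
\[
U_{t+1}\le M_t(w_{t+1})+\ell_t(0)-A_t\le U_t-A_t,\qquad A_t:=4r\|d_t\|^2+\frac\eta2s_t+\frac\mu{16}\|y_t^+-y_t\|^2 .
\]
Thus $\sum_tA_t\le\Delta+3\le4\Delta$.

Let $B:=\sqrt{rA_t}$. Then $r\|d_t\|\le B/2$, $s_t\le B^2$ and $\|y_t^+-y_t\|\le B/2$. So $\nabla F$ changes by at most $3B/2$ between $(x_t,y_t)$ and $(x_{t+1},y_t^+)$. At the tested point, \eqref{eq:step} gives
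\[
\cR_x\le\eps/2+3B/2+16r\|d_t\|\le\eps/2+10B .
\]
Optimality of $y_t^+$ and \eqref{eq:slope} give
\[
\cR_y\le\eps/2+3B/2+2\sqrt{s_t}+\tfrac\mu2\|y_t^+-y_t\|\le\eps/2+4B .
\]
Hence the method stops once $A_t\le\eps^2/(400r)$. Since $r=64/\mu\le128\kappa$, this takes $\cO(\kappa\Delta\eps^{-2})$ iterations. Each iteration uses three evaluations.
\end{proof}

The tolerances for $\cR_c$ and $\cR_{\rm comp}$ in \eqref{eq:step} play no role in this count. They may be replaced by arbitrarily small positive numbers, by decreasing $\tau$ in Lemma~\ref{lem:exist}.

\begin{theorem}[Acceleration under bounded coupling]\label{thm:acc}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Run Algorithm~\ref{alg:2} if $H\le\kappa L$, and Algorithm~\ref{alg:1} otherwise. Then an $\eps$-KKT point is returned after
$\cO\bigl(\sqrt{\kappa\min\{\kappa,H/L\}}\,L\Delta\eps^{-2}\bigr)$ objective evaluations.
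\end{theorem}

\begin{proof}
By Theorem~\ref{thm:free}, we may assume $H\le\kappa$. Let $\ell$ be the tangent of $F(x_0,\cdot)$ at $0$, and let $U:=\max_{y\in\Y}\{\ell(y)+g(\bar w,y)\}$. This pair certifies the initial state. Since $\Lambda\ge EG_y$,
\[
U=\max_{y\in\Y}\Bigl\{\ell(y)-\frac\mu2\|y\|^2-\Lambda\|[c(x_0,y)]_+\|\Bigr\}\le\Phi(x_0)+1 .
\]
Let $F_0$ be the linearization of $F$ at $(x_0,0)$, so that $|F-F_0|\le\|x-x_0\|^2+1$ for $y\in\Y$. By \eqref{eq:sandwich},
\[
\cL-1\le F_0+g+r\|w-\bar w\|^2\le\Psi+1 .
\]
By \eqref{eq:floor}, the saddle value of the middle function is at least $\Phi_*-2$. The choice of $\bar y$ then gives $\min_\W\Psi(\cdot,\bar y)\ge\Phi_*-3$. Thus the initial gap satisfies $\Gamma\le5\Delta$.

Summing \eqref{eq:descent} shows that the quantities $A+\Gamma$ add up to at most $144\Delta$ over all epochs. By Lemma~\ref{lem:outer}, the method stops within $\cO(H\Delta\eps^{-2})$ epochs. Each uses at most $2K+1=\cO(\sqrt{\kappa/H})$ evaluations.
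\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We allow $H=\infty$, which means that Assumption~\ref{ass:2} is not imposed.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\Delta\ge LD^2$, $\kappa\ge C_0$ and $C_0L\le H\le\infty$. Suppose that a randomized algorithm makes at most $T$ objective evaluations and returns an $\eps$-KKT point with probability at least $1/2$, on every instance of any dimension that satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}. Then
\[
T\ge\frac{L\Delta}{C_0\,\eps^2}\sqrt{\kappa\min\{\kappa,H/L\}} .
\]
This holds even if $c$ is linear and satisfies Slater's condition for every $x\in\X$.
\end{theorem}

The mechanism is a constraint $t\ge u/\delta$. By moving a \emph{gate} $u$ through a small distance $\delta$, the minimizer forces the maximizer to move $t$ through distance one. This puts a unit force on the next gate, while the value falls by only $\delta$. The force passes through a \emph{rod} whose coordinates must be discovered one at a time. Since $\Y$ is bounded, only a limited number of gates can be open together. We therefore arrange them in groups, and a \emph{latch} passes a shared budget from each finished group to the next.

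The rods are alternating primal--dual chains, as in \cite{OX,PZL,ZXS}. Flat regions and a radial truncation are standard tools against randomized algorithms \cite{WS,CDHS}. The usual random rotation is not available, because it would have to be written into the known constraints. We hide the chain among idle coordinates instead. Symbols introduced in this section are local to it.

\subsection{The Construction}

Fix positive integers $n,q,M$ and a number $\delta$ with $n/q\le\delta\le1$. Put
\[
K:=q^2,\qquad s:=q\delta\ge n,\qquad R:=100nq,\qquad B:=C_1qs,\qquad\eps_0:=10^{-3},
\]
where $C_1$ is a large absolute constant. Let $0\le\hat\sigma\le\delta/(10^4n^2)$, and let $N$ be large. The variables are $x=(u,b,a,z)$ and $y=(t,v)$, with $u,t\in\R^{M\times N}$, $b\in\R^M$ and $a,z,v\in\R^N$. We regard $u$ and $t$ as vectors. The set $\X$ is given by
\begin{gather*}
b\ge0,\quad\sum_gb_g=1,\qquad 0\le u\le\delta,\quad\sum_ju_{gj}\le6K\delta\,b_g\quad(1\le g\le M),\\
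\|a\|\le R,\qquad 0\le z\le B,\quad\sum_jz_j\le2MB .
\end{gather*}
We take $\Y:=\{\|y\|\le R\}$ and $c(x,y):=u/\delta-t$. On $\X$ we have $\|u\|\le\sqrt6\,s$.

The objective uses only some coordinates of $u,t,a,v,z$, which we label as follows.
\begin{itemize}
\item In row $g$, there are $2K$ positions labelled as gates. Gate $i$ has coordinates $u^{g,i}$ and $t^{g,i}$.
\item For each $g$ and $i<2K$, there is a rod with coordinates $a^{g,i},v^{g,i}\in\R^{2n}$, taken from $a$ and $v$.
\item There are $M$ latches $z^1,\dots,z^M$, taken from $z$. We set $z^0:=B$ and $z^{M+1}:=0$.
\end{itemize}
Distinct labels occupy distinct positions. All other positions are \emph{idle}. The data $\X,\Y,c$ do not depend on the placement.

For each rod, omitting its superscript, set $a_{2n+1}:=u^{g,i+1}/\sqrt n$ and
\[
S_j:=a_j-a_{j+1}\quad(1\le j\le2n),\qquad \bar a:=n^{-1/2}\sum_{j\le n}a_j .
\]
Let $\pi_j:=\min\{j,n\}/\sqrt n$. Then $n\le\|\pi\|\le\sqrt2\,n$ and $\bar a=u^{g,i+1}+\ip{\pi}{S}$. Summing over all rods, define the bilinear form
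\begin{equation}\label{eq:B}
\cB(x,y):=\sum\bigl(-t^{g,i}\bar a^{g,i}+\ip{v^{g,i}}{S^{g,i}}\bigr)=\sum\bigl(-t^{g,i}u^{g,i+1}+\ip{v^{g,i}-t^{g,i}\pi}{S^{g,i}}\bigr).
\end{equation}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. Put $\varphi(\xi):=\int_0^\xi\psi$, $\omega:=2\arctan$ and $h^g:=(K\delta)^{-1}\sum_{i>K}u^{g,i}$. Define
\[
Q(x):=-\sum_{g=1}^M\Bigl[\psi(z^{g-1})\omega(u^{g,1})+\bigl(\psi(h^g)+\psi(z^{g+1})\bigr)\omega(z^g)+2\varphi(z^g)+b_g\bigl(\varphi(z^{g-1})-\varphi(z^g)\bigr)\Bigr].
\]
The \emph{ideal objective} is $f^\circ:=\cB+Q-\frac{\hat\sigma}2\|y\|^2$.

We use two comparison points. Given $x\in\X$, let $y^\sharp$ have $t=u/\delta$, $v^{g,i}=t^{g,i}\pi$, and zero idle $v$-coordinates. Then
\begin{equation}\label{eq:sharp}
c(x,y^\sharp)=0,\qquad\|y^\sharp\|\le5nq=R/20,\qquad\cB(x,y^\sharp)\ge-6qs .
\end{equation}
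Let $x^\sharp$ be $x$ with $a$ replaced by the vector $a^\sharp$ for which all $S^{g,i}$ and all idle $a$-coordinates vanish. Since $\|a^\sharp\|\le\sqrt2\|u\|\le4s$, we have $x^\sharp\in\X$.

Let $x_0$ have $u=0$, $a=z=0$ and $b=e_1$. For $f^\circ$ we have $\Phi(x_0)\le0$. By \eqref{eq:sharp} and $Q\ge-CMB$,
\begin{equation}\label{eq:gap}
\Phi(x_0)-\Phi_*\le CMqs .
\end{equation}

\begin{lemma}\label{lem:barrier}
Suppose that $(x,y,\lambda)$ has $\cR_x,\cR_y,\cR_c\le\eps_0$ and $\cR_{\rm comp}\le2\eps_0R$ for the ideal objective. Then $z^M\ge1/2$.
\end{lemma}

\begin{proof}
Let $\cL^\circ:=f^\circ-\ip{\lambda}{c}$. We repeatedly use that $\ip{\nabla_x\cL^\circ}{d}\ge-\eps_0\|d\|$ for each feasible direction $d$ of $\X$ at $x$.

\emph{Step 1: the ball $\Y$ exerts little force.} Stationarity in $y$ reads
\[
\nabla_y\cB+(\lambda,0)=(\beta+\hat\sigma)y+e,\qquad\|e\|\le\eps_0,
\]
where $\beta\ge0$ vanishes unless $\|y\|=R$. Put $\gamma:=(\beta+\hat\sigma)\|y\|$. If $\beta=0$, then $\gamma\le\hat\sigma R\le s/(100n)$. If $\beta>0$, the inner product with $y-y^\sharp$ gives
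\[
\tfrac12\gamma R-2\eps_0R\le\cB(x,y)-\cB(x,y^\sharp)-\ip{\lambda}{c(x,y)}\le\cB(x,y)+6qs+2\eps_0R .
\]
The feasible direction $x^\sharp-x$ gives $\cB(x,y)\le\cB(x^\sharp,y)+2\eps_0R$. By \eqref{eq:B}, $\cB(x^\sharp,y)\le\|[-t]_+\|\|u\|\le\eps_0R$. Hence $\gamma\le12qs/R+14\eps_0$. Since $s\ge n$, in both cases
\begin{equation}\label{eq:force}
\|\nabla_y\cB+(\lambda,0)\|\le s/(4n).
\end{equation}

\emph{Step 2: the rods transmit forces.} By \eqref{eq:force}, the stacked vector $S$ and the idle part of $\lambda$ have norms at most $s/(4n)$. In each rod, $S=A(a-a^\sharp)$, where $A$ is the $2n\times2n$ difference matrix and $\|A^{-1}\|\le2n$. So the labelled part of $a$ has norm at most $5s$. Using \eqref{eq:force} again, $\|\lambda\|\le6s$.

We claim that $\|\nabla_a\cB\|\le2\eps_0$. This is clear if $\|a\|<R$. Otherwise, the idle part of $a$ is longer than its labelled part. The normal vector in the $a$-block is a multiple of $a$, and its idle part has norm at most $\eps_0$. The same then holds for its labelled part, which proves the claim.

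In each rod, $\nabla_a\cB=A^\top(v-t\pi)$. The stacked vector $(v^{g,i}-t^{g,i}\pi)$ thus has norm at most $4n\eps_0$, and so $\|(t^{g,i})_{g,\,i<2K}\|\le101q$. The last entry of $v-t\pi$ is the sum of the entries of $A^\top(v-t\pi)$. Differentiating \eqref{eq:B} therefore gives
\begin{equation}\label{eq:transmit}
\sum_{g,\,i<2K}\Bigl|\frac{\partial\cB}{\partial u^{g,i+1}}+t^{g,i}\Bigr|^2\le(3\eps_0)^2,\qquad \|\nabla_u(\cB-\ip{\lambda}{c})\|\le108q .
\end{equation}

\emph{Step 3: the latches are ordered.} On $\X$,
\[
\frac{\partial Q}{\partial z^g}\le-\bigl(\psi(h^g)+\psi(z^{g+1})\bigr)\omega'(z^g)-\psi(z^g).
\]
If $z^g<B$, then $z^g$ can be increased. When the sum constraint on $z$ is tight, we decrease a positive idle coordinate at the same rate. Hence $\partial Q/\partial z^g\ge-2\eps_0$. Since $\omega'\ge1$ on $[0,1]$, this forces $z^g$, $h^g$ and $z^{g+1}$ all to be less than $1/2$.

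Suppose now that $z^M<1/2$, and let $g$ be the first index with $z^g<B$. Then $z^k=B$ for $k<g$, $z^k<1/2$ for $k\ge g$, and $h^g<1/2$.

\emph{Step 4: group $g$ holds half of the budget.} By Step~3, $\partial Q/\partial b_g\le-(B-3/4)$, and $\partial Q/\partial b_k\ge-1/4$ for $k\ne g$. Consider the feasible direction that moves $b$ to $e_g$ and every row of $u$ other than row $g$ to zero. Its norm is at most $Cs$. Its $u$-part contributes at most $Cqs$ to the derivative of $\cL^\circ$, by \eqref{eq:transmit} and the bounds $\sum_ku^{k,1}\le6qs$ and $\sum_kh^k\le6$. Therefore $(1-b_g)(B-1)\le Cqs$, where $C$ does not depend on $C_1$. For large $C_1$ this gives $b_g\ge1/2$.

\emph{Step 5: a gate of group $g$ can move.} Since $h^g<1/2$, there is a first $i$ with $u^{g,i}<\delta$. Both $Q$ and $-\ip{\lambda}{c}$ are nonincreasing in $u$ on $\X$. If $i=1$, the first term of $Q$ gives $\partial\cL^\circ/\partial u^{g,1}\le-1$. If $i>1$, then $t^{g,i-1}\ge1-\eps_0$ because $\cR_c\le\eps_0$, and \eqref{eq:transmit} applies. In both cases
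\[
\partial\cL^\circ/\partial u^{g,i}\le-1+4\eps_0 .
\]
So the budget constraint of row $g$ must be tight, and that row sums to at least $3K\delta$. Its gates contribute at most $2K\delta$. Hence at least $K$ of its idle entries are positive. By Step~2, one of these has multiplier at most $s/(4q)=\delta/4$. Moving mass from this entry to $u^{g,i}$ is a feasible direction of norm $\sqrt2$, with derivative at most $-3/4+4\eps_0$. This is a contradiction.
\end{proof}

\subsection{Hiding the Chain}

We now perturb $f^\circ$ so that a query reveals at most one new step of the chain.

\begin{lemma}\label{lem:hide}
There is an absolute constant $L_0$ such that the following holds for large $N$. To each placement of the labels one can assign an $L_0$-smooth function $\hat f$ on the whole space, $\hat\sigma$-strongly concave in $y$, with
\[
|\hat f-f^\circ|\le1,\qquad\|\nabla\hat f-\nabla f^\circ\|\le\eps_0/2\qquad\text{on }\X\times\Y .
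\]
For a uniformly random placement, any algorithm making fewer than $nMK$ evaluations of $\hat f$ outputs a point of $\X\times\Y$ with $z^M\ge1/2$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
\emph{Flattening $\cB$.} Let $\zeta$ be smooth, supported in $[-2,2]$, and equal to the identity on $[-1,1]$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(\upsilon)=\mathbf 1_{\{1\le|\upsilon|\le2\}}$. For a suitable $C$, the function
\[
\Theta(\xi,\upsilon):=\xi\upsilon-\zeta(\xi)\zeta(\upsilon)-C\chi(\upsilon)
\]
is concave in $\upsilon$, is $\cO(1)$-smooth, and vanishes on $[-1,1]^2$. Its gradient differs from that of $\xi\upsilon$ by $\cO(1)$. In the first expression of \eqref{eq:B}, replace each product $\xi\upsilon$ of a form $\xi\in\{-\bar a,S_j\}$ and a $y$-coordinate $\upsilon$ by $\tau^2\Theta(\xi/\tau,\upsilon/\tau)$. The resulting function $\cB_\tau$ is concave in $y$. It is $\cO(1)$-smooth, because $x\mapsto(\bar a,S)$ has norm $\cO(1)$ and each $y$-coordinate occurs at most once. The number of products and the radius of $\X\times\Y$ are bounded independently of $N$. So the two error bounds hold for some $\tau>0$ independent of $N$.

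\emph{Extending $Q$.} Let $\varsigma\ge1$ be smooth, with $\varsigma=1$ on $[-1,1]$ and $\varsigma(b)=|b|$ for $|b|\ge2$. In $Q$, replace each product $b\,\varphi(z)$ by $b\,\varsigma(b)\varphi(z/\varsigma(b))$. This changes neither values nor gradients on $\X$, and the new term vanishes for $z\le1/4$. Its Hessian is bounded on $\R^2$, because $b/\varsigma$, $\varsigma'$, $b\varsigma''$ and $\varphi(\xi)-\xi\psi(\xi)$ are bounded and $\psi'$ has compact support. The other terms of $Q$ also have bounded Hessians, since $\|\nabla h^g\|=1/s\le1$. Each variable occurs in $\cO(1)$ terms. Hence $f_\tau:=\cB_\tau+Q$ is $\cO(1)$-smooth on the whole space.

\emph{Truncating large queries.} Choose $R'$, independent of $N$, that exceeds $\|\nabla f_\tau(0)\|$ and the norm of every point of $\X\times\Y$. Let $\Pi$ be a radial map that is the identity on the ball of radius $3R'$, takes values in the ball of radius $4R'$, and has first and second derivatives of norms $\cO(1)$ and $\cO(1/R')$. Put
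\[
\hat f(x,y):=f_\tau(\Pi x,\Pi y)-C[\|y\|-R']_+^2-\frac{\hat\sigma}2\|y\|^2 .
\]
The first term is $\cO(1)$-smooth, and it is concave in $y$ where $\|y\|<3R'$. The convex function $[\|y\|-R']_+^2$ has Hessian at least $I$ where $\|y\|\ge2R'$. For large $C$, the function $\hat f$ thus has the stated smoothness and concavity.

\emph{Levels.} Give gate $(g,i)$ the level $n((g-1)K+\min\{i-1,K\})$, and give $z^g$ the level $ngK$. Give $a^{g,i}_j$ and $v^{g,i}_j$ the level of gate $(g,i)$, increased by $[j-n]_+$ if $i\le K$. Call a coordinate \emph{small} if its absolute value is less than $\tau':=\min\{\tau/(2n),\delta/8\}$.

Let $k\ge1$, and suppose that all labelled coordinates of level at least $k$ are small at some point. Then every term of $f_\tau$ that contains a label of level greater than $k$ vanishes near that point. Indeed, a term of $\cB_\tau$ involves at most two consecutive levels, so all its arguments are small. In a term of $Q$, a label of highest level occurs in the argument of a factor $\psi$ or $\varphi$, and this factor vanishes.

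\emph{The probability bound.} Fix the random seed of the algorithm, and regard its output as one more query. Run it with the $k$th query answered by the version of $\hat f$ in which all terms containing a label of level greater than $k$ are deleted. Its $k$th query then depends only on the positions of labels of level less than $k$. After applying $\Pi$, at most $32(R'/\tau')^2$ coordinates of that query are not small. Conditionally on those positions, each remaining label is uniform over at least $N-I_0$ positions, where the number of labels $I_0$ does not depend on $N$. By a union bound, with probability at least
\[
1-\frac{32\,nMK\,I_0\,(R'/\tau')^2}{N-I_0}\ge\frac34,
\]
all labels of level at least $k$ are small at the $k$th query, for every $k\le nMK$. On this event the answers agree with those of $\hat f$, so the two runs coincide. As $z^M$ has level $nMK$, it is small at the output.
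\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L=D=1$ and $\varrho:=2L_0\eps/\eps_0$. Use the sets $\varrho\X$ and $\varrho\Y$, the starting point $\varrho x_0$, the objective $(\varrho^2/L_0)\hat f(\cdot/\varrho)$ with $\hat\sigma=L_0\sigma$, and the constraint $(\varrho/L_0)c(\cdot/\varrho)$. With an absolute constant $C_2\ge1$ fixed below, choose
\[
\kappa':=\frac{\eps_0\kappa}{800L_0},\qquad\frac1\delta:=\min\Bigl\{\kappa',\frac H{C_2}\Bigr\},\qquad n:=\lfloor\sqrt{\kappa'\delta}\rfloor,\qquad q:=\Bigl\lfloor\frac1{200n\varrho}\Bigr\rfloor .
\]
For large $C_0$ we have $\delta\le1$, $n\ge1$ and $\kappa'/4\le n^2/\delta\le\kappa'$. Since $\eps\le1/\kappa$, we have $1/(200n\varrho)\ge2\kappa'/n\ge2n/\delta$. Hence $q\ge n/\delta$, and the diameter $2R\varrho$ of $\varrho\Y$ lies in $[1/2,1]$. Since $\sigma\le1/\kappa$, we also have $\hat\sigma\le\delta/(10^4n^2)$. So the construction applies.

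Next we check Assumption~\ref{ass:2}, starting in the original scale. Given $(x,y)\in\X\times\Y$, put $\theta:=\|[c(x,y)]_+\|$ and $y':=(\max\{t,u/\delta\},v)$, so that $\|y'-y\|=\theta$. The point $(u/\delta,0)$ has norm less than $R/2$. Moving $y'$ toward it by the fraction $\theta/(\theta+R/2)$ gives a point of $\Y(x)$ within $3\theta$ of $y'$. Thus $E=4$ is valid. Slightly increasing every $t$-entry of $(u/\delta,0)$ gives a Slater point. Also, $\|\nabla_y\hat f\|\le CR$ on $\X\times\Y$, and $J_xc$ is constant with norm $1/\delta$. After scaling, $E=4L_0$, $G_y\le C$ and $J=1/(L_0\delta)$. The coupling strength is therefore at most $C_2/\delta\le H$ for a suitable $C_2$.

By \eqref{eq:gap}, the scaled initial gap is at most $C\varrho^2MK\delta$. Since $\varrho^2K\delta\le\delta/n^2\le4/\kappa'$ and $\Delta\ge1$, the integer $M:=\lfloor\Delta/(C\varrho^2K\delta)\rfloor$ is positive for large $C_0$. With this $M$, Assumption~\ref{ass:1} holds for every placement.

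Dividing an $\eps$-KKT point of the scaled problem by $\varrho$ gives a triple for $\hat f$ with $\cR_x,\cR_y,\cR_c\le\eps_0/2$ and $\cR_{\rm comp}\le\eps_0/(2\varrho)\le2\eps_0R$. This triple satisfies the hypotheses of Lemma~\ref{lem:barrier}, so it has $z^M\ge1/2$. Lemma~\ref{lem:hide} now yields
\[
T\ge nMK\ge\frac{n\Delta}{2C\varrho^2\delta}\ge\frac{\Delta}{4C\varrho^2}\sqrt{\frac{\kappa'}{\delta}}\ge\frac{\Delta}{C_0\eps^2}\sqrt{\kappa\min\{\kappa,H\}} .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For known coupled constraints and an objective given on the whole space, \eqref{eq:main} is the optimal number of objective evaluations, up to an absolute constant, whenever $\Delta\ge LD^2$ and both $\kappa$ and $H/L$ exceed an absolute constant. Deterministic methods attain it, and randomization cannot improve it. A constraint qualification is not needed to bound this number. The worst coupling costs a factor of order $\sqrt\kappa$ over the uncoupled problem, and linear constraints already incur that cost.

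We have not determined the optimal work on the constraints, the complexity when $\Delta\ll LD^2$, or whether the same bounds hold when $f$ can be evaluated only on $\X\times\Y$.

\end{document}
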